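# Erasure Entropy Bounds the Sofic Entropy of Realizable Sources on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The erasure entropy of a stationary process never exceeds its entropy rate. On a tree or an expander a symbol has no past, and entropy (Bowen's sofic entropy) is defined instead by counting the configurations of large finite networks that have the local statistics of the source. We prove that the inequality survives for every finite-alphabet source on networks of bounded degree: if the statistics can be realized at all, the exponent of the count is at least the erasure entropy. No Markov, mixing, or continuity assumption is needed. The proof gives a stronger bound, which differs from the known upper bound only by a boundary condition at infinity. As consequences, a plug-in estimate of sufficiently high order bounds the size of approximate type classes on large bounded-degree networks, and no invertible stationary code compresses a source on a finitely generated free group below its erasure entropy.

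**Index Terms**—Data compression, erasure entropy, method of types, plug-in estimator, random fields, Rokhlin entropy, sofic entropy.

## I. INTRODUCTION

For a stationary process $\mathbf X=(X_t)_{t\in\mathbb Z}$ with a finite alphabet, Verdú and Weissman [1] introduced the erasure entropy

$$H^-(\mathbf X)\triangleq H(X_0\mid X_{-\infty}^{-1},X_1^\infty).\tag{1}$$

It is the decreasing limit of

$$H_\ell^-(\mathbf X)\triangleq H(X_0\mid X_{-\ell}^{-1},X_1^\ell).\tag{2}$$

Yu and Verdú [2] proposed to estimate it with bidirectional context trees, and compared their estimators with the plug-in estimator of (2). Dropping the future from the conditioning in (1) gives

$$H^-(\mathbf X)\le H(\mathbf X),\tag{3}$$

where $H(\mathbf X)$ is the entropy rate. Thus, apart from its role in erasure channels, erasure entropy is

- a rate below which the source cannot be losslessly compressed.

In this paper, we ask what becomes of (3) when the symbols sit on the vertices of a graph. The left side causes no difficulty, because a bidirectional context is simply a ball with its center removed. The right side does. A vertex of a regular tree has no past, and on a tree a sliding-window map can turn one fair bit per vertex into two [3]. The accepted substitute for the entropy rate is Bowen's sofic entropy [4]. Given a source $\mu$ and a sequence $\Sigma$ of finite graphs, $h_\Sigma(\mu)$ is the exponential growth rate of the number of configurations having the local statistics of $\mu$. It is $-\infty$ if there are no such configurations. Otherwise we call $\mu$ *realizable* on $\Sigma$.

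There is no evident reason for this count to respect (3). Han's inequality [5] bounds the entropy of a random configuration on a finite graph from below by the sum of the entropies of each symbol given all the others. But those conditional entropies can be far smaller than their local counterparts. They vanish for a deterministic configuration, even if it looks locally like coin tosses. One has to produce exponentially many configurations from the existence of one.

We prove (Theorem 1) that every finite-alphabet source that is realizable on a sequence of bounded-degree networks satisfies

$$H^-(\mu)\le \underline H(\mu)\le h_\Sigma(\mu)\le \overline H(\mu).\tag{4}$$

Here $\overline H$ is the entropy of a symbol given the output of an erasure channel at all other vertices, integrated over the erasure probability. The quantity $\underline H$ is the same integral when the symbols at infinity are supplied as well. The middle inequality is the new one.

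The upper bound $\overline H$, known as percolative entropy, is due to Alpeev and Bowen and, for Rokhlin entropy, to Seward; see [6]–[8]. It is a relative of the area theorem of coding theory [9]. Lower bounds have relied on special structure. Sofic entropy has been computed for independent sources [4], for classes of algebraic actions [10], and for Gibbs measures under uniqueness or spatial mixing conditions [7], [8]. It is positive for nontrivial factors of independent sources [11]. Comparing erasure integrals with and without boundary information is familiar from the stochastic block model [12], where a Bayesian model on the finite graph is given in advance. Conditional entropies of the form (1) also have a history in the theory of Gibbs fields [13], [14]. We know of no earlier nontrivial lower bound that applies to all realizable sources.

Our proof creates configurations by resampling a small fraction of the symbols. Random configurations as models of a source were studied by Austin [15], and Shriver [16] applied Glauber dynamics to them for nearest-neighbor interactions. For a general source the conditional probabilities are discontinuous, and the errors made by repeated resampling are not controlled. We therefore resample only once, starting from a nearby source that maximizes a combination of entropy and erasure entropy. Maximality forces exactly the regularity that this single step needs.

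The paper is organized as follows. Section II gives the definitions. Section III describes the resampling step and its effects. Section IV proves (4) and a version for individual configurations. Section V treats groups, random regular networks, and the Ising model. For example, the edge–vertex entropy inequality for factors of independent sources on a free group holds with the erasure entropy in place of zero.

## II. SOURCES ON NETWORKS

Throughout, $\mathcal A$ is a finite alphabet and $d\ge1$ is fixed. Logarithms are natural, $\alpha\triangleq\log|\mathcal A|$, and $\|\cdot\|$ is the $\ell^1$ norm.

### A. Networks and Sources

A *network* is a finite or countable set $V$ with permutations $\sigma_1,\dots,\sigma_d$. We regard it as a graph with an edge labeled $i$ from $v$ to $\sigma_iv$. Any graph of bounded degree can be put in this form: color its edges properly, and let $\sigma_i$ exchange the ends of each edge of color $i$.

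Let $B_r(v)$ be the ball of radius $r$ about $v$. Its *shape* is the isomorphism class of the rooted, edge-labeled graph that it induces. We have $|B_r(v)|\le b_r$, where $b_r$ is the number of elements of length at most $r$ in the free group of rank $d$. A *configuration* is an element of $\mathcal A^V$.

Consider triples consisting of a connected network, a root $0$, and a configuration, up to isomorphism. They form a compact metrizable space, in which two triples are close if they agree on a large ball $B_r\triangleq B_r(0)$. A *source* is a probability measure $\mu$ on this space that is invariant under moving the root from $0$ to $\sigma_i0$, for each $i$. We write $\mathcal G$ for the random rooted network, $X$ for the configuration, and $\mu[r]$ for the joint law of the shape of $B_r$ and $X_{B_r}$. The sources form a compact set under convergence of every $\mu[r]$.

Each vertex can be named by the first word leading to it from the root. Given $\mathcal G$, we may therefore treat $X$ as a random field on a fixed graph. Unless stated otherwise, entropies under a source are computed for fixed $\mathcal G$ and then averaged.

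The main example is the Cayley network $\sigma_ig=s_ig$ of a group with generators $s_1,\dots,s_d$. The sources carried by it are the stationary random fields on the group.

### B. Entropy

The *type* $P_x$ of a configuration $x$ on a finite network $V$ is the source obtained by choosing the root uniformly and keeping its connected component. The approximate type classes are

$$\mathcal T(V,\mu,r,\delta)\triangleq\{x\in\mathcal A^V:\|P_x[r]-\mu[r]\|<\delta\}.$$

For a sequence $\Sigma=(V_n)$ of finite networks with $N=|V_n|\to\infty$, put

$$h_\Sigma(\mu)\triangleq\inf_{r,\delta}\ \limsup_{n\to\infty}\frac1N\log|\mathcal T(V_n,\mu,r,\delta)|.\tag{5}$$

This is either $-\infty$ or a number in $[0,\alpha]$. In the second case $\mu$ is *realizable* on $\Sigma$. If the networks converge locally to the Cayley network of a group, then $\Sigma$ is called a sofic approximation of the group, and (5) is the sofic entropy of [4].

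A *model* of $\mu$ is a sequence of random configurations $X^n$, along a subsequence of $\Sigma$, such that $P_{X^n}\to\mu$ in probability. We use four standard facts.

**(F1)** *The function $h_\Sigma$ is upper semicontinuous.* Indeed, $\mathcal T(V,\nu,r,\delta/2)\subseteq\mathcal T(V,\mu,r,\delta)$ when $\|\nu[r]-\mu[r]\|<\delta/2$.

**(F2)** *Every model of $\mu$ satisfies $\limsup H(X^n)/N\le h_\Sigma(\mu)$. If $\mu$ is realizable, some model has $H(X^n)/N\to h_\Sigma(\mu)$.* The first claim follows from
$$H(X^n)\le\log2+\log|\mathcal T|+\mathbb P(X^n\notin\mathcal T)\,\alpha N.$$
For the second, take uniform distributions on $\mathcal T(V_{n_j},\mu,j,1/j)$ along a suitable subsequence.

**(F3)** *For a model of $\mu$, consider a conditional entropy involving only symbols in $B_m(v)$, and average it over $v$. The upper limit of this average is at most the corresponding conditional entropy under $\mu[m]$.* This holds because hiding the identity of a uniformly chosen $v$, while revealing the shape of its ball, can only increase the conditional entropy.

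Call a random modification of configurations *local* if, for some $m$, the new symbol at $v$ is a fixed function of the shape of $B_m(v)$, the old symbols in it, and i.i.d. auxiliary variables attached to its vertices.

**(F4)** *A local modification that turns $\mu$ into $\mu'$ turns every model of $\mu$ into a model of $\mu'$.* Given the old configuration $x$, the expected new type is a continuous function of $P_x$ whose value at $\mu$ is $\mu'$. Each new ball frequency has variance $O(1/N)$, because distant balls are modified independently.

### C. Erasure Entropy and Area Bounds

The erasure entropy of a source is $H^-(\mu)\triangleq H(X_0\mid X_{\{0\}^c})$. Let $H^-_\ell(\mu)$ be the entropy of $X_0$ given only the shape of $B_\ell$ and the other symbols in $B_\ell$. Then $H_\ell^-\downarrow H^-$. The *plug-in estimate* of order $\ell$ from a configuration $x$ is $H_\ell^-(P_x)$.

Attach independent uniform variables $\tau_v\in[0,1]$ to the vertices. Put $C(v)\triangleq\{u:\tau_u<\tau_v\}$ and $C\triangleq C(0)$. Averaging also over $\tau$, define

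$$\overline H(\mu)\triangleq H(X_0\mid X_C),\qquad \underline H_r(\mu)\triangleq H(X_0\mid X_{C\cup B_r^c}),\qquad \underline H\triangleq\lim_{r\to\infty}\underline H_r.\tag{6}$$

Given $\tau_0=1-t$, the set $C$ consists of the vertices left unerased by an erasure channel with erasure probability $t$. These are therefore the integrals described in Section I. Clearly

$$H^-=\underline H_0\le\underline H_1\le\cdots\le\underline H\le\overline H.$$

We also need the erasure entropy of a ball,

$$K_r(\mu)\triangleq H(X_{B_r}\mid X_{B_r^c}).$$

Reveal first the symbols in $C\cap B_r$, then $X_0$, and then the rest of $B_r$. The chain rule gives

$$K_r=\underline H_r+L_r,\tag{7}$$

where

$$L_r\triangleq H(X_{C\cap B_r}\mid X_{B_r^c})+H(X_{B_r\setminus(C\cup\{0\})}\mid X_{C\cup\{0\}\cup B_r^c}).$$

For $m\ge r$, define $L_{r,m}$ in the same way, but condition only on the shape of $B_m$ and on symbols inside $B_m$. It is a continuous function of $\mu[m]$, and $L_{r,m}\downarrow L_r$ by martingale convergence. Hence $L_r$ is upper semicontinuous. So is $K_r$, for the same reason.

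## III. SPORADIC RESAMPLING

Fix a radius $r$ and a source $\nu$. Write $B(v)=B_r(v)$ and $B=B_r$. The case $r=0$, in which each block is a single symbol, already yields $H^-\le h_\Sigma$.

### A. Resampling Algorithm

Let $\pi$ be the conditional law of $X_B$ given $\mathcal G$ and $X_{B^c}$. By invariance, $\pi$ evaluated with $v$ as the root is the conditional law of $X_{B(v)}$ given $\mathcal G$ and $X_{B(v)^c}$.

1) *Step 1:* Mark each vertex independently with probability $\varepsilon$. A marked vertex is *active* if no other marked vertex lies within distance $2r$ of it. The balls $B(v)$ of the active vertices are disjoint.

2) *Step 2:* For each active $v$, draw a block $O_v\in\mathcal A^{B(v)}$ from $\pi$, evaluated at $v$ and at the original configuration $X$. The draws are independent given $X$.

3) *Step 3:* Replace $X_{B(v)}$ by $O_v$ for every active $v$.

Call the output $X'$ and its law $\nu_\varepsilon$. We also use a variant, *blanking*, in which every block in Step 2 is filled with one fixed letter. Its output law is $\nu_\varepsilon^*$. Both laws are sources.

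Resampling a single block preserves the law of $X$. Thus resampling affects the law on $B_k$ only when two vertices of $B_{k+r}$ are marked, whereas one marked vertex suffices for blanking. Hence

$$\|\nu_\varepsilon[k]-\nu[k]\|\le\varepsilon^2b_{k+r}^2,\qquad \|\nu^*_\varepsilon[k]-\nu[k]\|\le2\varepsilon b_{k+r}.\tag{8}$$

### B. Effect on Entropy

*Lemma 1:* Suppose $h\triangleq h_\Sigma(\nu)>-\infty$. Then

$$h_\Sigma(\nu^*_\varepsilon)\ge h-\varepsilon b_r\alpha,\tag{9}$$

and, as $\varepsilon\to0$,

$$h_\Sigma(\nu_\varepsilon)\ge h+\varepsilon\big(\underline H_r(\nu)-h\big)-o(\varepsilon).\tag{10}$$

*Proof:* By (F2), take a model $X=X^n$ of $\nu$ with $H(X)/N\to h$. Carry out Step 1 on $V_n$. Let $S$ be the union of the balls $B(v)$ over active $v$, and let $M\supseteq S$ be their union over all marked $v$. Then $\mathbb E|M|\le\varepsilon b_rN$. Entropies involving these sets, or the sets $C(v)$, are computed for fixed marks and fixed $\tau$ and then averaged.

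Blanking is local, and its output has entropy at least $H(X_{S^c})\ge H(X)-\varepsilon b_r\alpha N$. So (9) follows from (F4) and (F2).

To make resampling local, replace $\pi$ by the conditional law $\pi_\ell$ of $X_B$ under $\nu$, given the shape of $B_\ell$ and $X_{B_\ell\setminus B}$. Define it arbitrarily on contexts of probability zero. Let $\nu_{\varepsilon,\ell}$ be the resulting source. By martingale convergence, $\nu_{\varepsilon,\ell}\to\nu_\varepsilon$ as $\ell\to\infty$.

Apply this local procedure to the model. By (F4), its output $X'$ is a model of $\nu_{\varepsilon,\ell}$. Moreover,

$$H(X')\ge H(X_{S^c})+H(X'_S\mid X)=H(X)-H(X_S\mid X_{S^c})+H(X'_S\mid X).\tag{11}$$

Each vertex is active with probability at least $\varepsilon(1-\varepsilon b_{2r})$. The mean entropy of $\pi_\ell$ under $\nu$ is at least $K_r(\nu)$. Therefore, for small $\varepsilon$,

$$\liminf_{n}\frac1NH(X'_S\mid X)\ge\varepsilon(1-\varepsilon b_{2r})K_r(\nu).\tag{12}$$

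It remains to bound the entropy that is lost. Let $W_v$ denote the symbols of $X$ outside $M\cup B(v)$. This set does not depend on whether $v$ is marked. Subadditivity and $M\supseteq S$ give

$$H(X_S\mid X_{S^c})\le\varepsilon\sum_vH(X_{B(v)}\mid W_v).\tag{13}$$

Expand each summand into three terms, in the order used for (7). The middle term is $H(X_v\mid X_{C(v)\cap B(v)},W_v)$. Its conditioning includes $X_{C(v)\setminus M}$. For fixed marks and $\tau$, the chain rule gives

$$\sum_{v\notin M}H(X_v\mid X_{C(v)\setminus M})=H(X_{M^c})\le H(X).$$

After averaging, the middle terms therefore sum to at most $H(X)+\varepsilon b_r\alpha N$.

For the two outer terms, fix $m\ge r$. If no vertex of $B_{m+r}(v)$ is marked, then $W_v$ includes all symbols in $B_m(v)\setminus B(v)$. The opposite event has probability at most $\varepsilon b_{m+r}$, and the two terms never total more than $b_r\alpha$. By (F3), their average over $v$ has upper limit at most $L_{r,m}(\nu)+\varepsilon b_{m+r}b_r\alpha$.

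Combining these bounds with (11)–(13) and (F2), we get

$$h_\Sigma(\nu_{\varepsilon,\ell})\ge h+\varepsilon\big(K_r(\nu)-L_{r,m}(\nu)-h\big)-c_m\varepsilon^2,$$

where $c_m$ depends on neither $\varepsilon$ nor $\ell$. By (F1), the same bound holds for $\nu_\varepsilon$. Let $\varepsilon\to0$ and then $m\to\infty$, and use (7). ∎

### C. Effect on Erasure Entropy

For fixed $\mathcal G$ and vertices $u,v$ at distance greater than $2r$, put

$$I(v,u)\triangleq I\big(X_{B(v)};X_{B(u)}\mid X_{(B(v)\cup B(u))^c}\big).$$

Define

$$D(\nu)\triangleq\mathbb E\sum_{u\notin B_{2r}}I(0,u)\in[0,\infty].\tag{14}$$

The next two lemmas complement each other. If $D$ is infinite, blanking raises $K_r$ at an infinite rate. If $D$ is finite, resampling does not lower $K_r$ to first order.

*Lemma 2:* For every source $\nu$,

$$\liminf_{\varepsilon\to0}\frac{K_r(\nu^*_\varepsilon)-K_r(\nu)}{\varepsilon}\ge D(\nu)-b_{2r}b_r\alpha.\tag{15}$$

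*Proof:* Conditioning on the marks can only decrease the entropy defining $K_r(\nu_\varepsilon^*)$. Fix $\mathcal G$ and the marks, and let $K\le b_r\alpha$ be the value of $H(X_B\mid X_{B^c})$ for this network.

With probability at least $1-\varepsilon b_{2r}$, no vertex of $B_{2r}$ is marked. In that case $X_B$ is unchanged and the output outside $B$ is a function of $X_{B^c}$. The conditional entropy is then at least $K$. If in addition $u$ is active, the output does not depend on $X_{B(u)}$, and the conditional entropy is at least $K+I(0,u)$.

Fix $R>2r$. For $u\in B_R\setminus B_{2r}$, consider the event that $u$ is the only marked vertex of $B_{R+2r}$. These events are disjoint, and each has probability at least $\varepsilon(1-\varepsilon b_{R+2r})$. On each of them $u$ is active and $B_{2r}$ is unmarked. Hence

$$K_r(\nu_\varepsilon^*)\ge K_r(\nu)-\varepsilon b_{2r}b_r\alpha+\varepsilon(1-\varepsilon b_{R+2r})\,\mathbb E\sum_{u\in B_R\setminus B_{2r}}I(0,u).$$

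Let $\varepsilon\to0$ and then $R\to\infty$. ∎

*Lemma 3:* If $D(\nu)<\infty$, then

$$K_r(\nu_\varepsilon)\ge K_r(\nu)-o(\varepsilon).\tag{16}$$

*Proof:* Again fix $\mathcal G$ and the marks, and define $K$ as above. We begin with two estimates.

The first bounds the information that the new blocks leak. Let $U$ be a set of active vertices, all at distance greater than $2r$ from a vertex $v$, and let $O_U=(O_u)_{u\in U}$. Then

$$I(X_{B(v)};O_U\mid X_{B(v)^c})\le\sum_{u\in U}I(v,u).\tag{17}$$

By monotone limits it suffices to check this for finite $U$. The blocks $O_u$ are independent given $X$, so the left side is at most

$$\sum_{u\in U}\big[H(O_u\mid X_{B(v)^c})-H(O_u\mid X)\big].$$

Let $W$ denote the symbols outside $B(u)\cup B(v)$. The first entropy in the bracket is at most $H(O_u\mid W)=H(X_{B(u)}\mid W)$. The second equals $H(X_{B(u)}\mid X_{B(u)^c})$. The difference of these two quantities is $I(v,u)$, which proves (17).

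The second estimate is a continuity bound. There is a concave nondecreasing function $\varphi$, with $\varphi(0+)=0$, that has the following property. If two laws of a pair $(\xi,\zeta)$ have relative entropy at most $y$, and $\xi$ takes at most $|\mathcal A|^{b_r}$ values, then their values of $H(\xi\mid\zeta)$ differ by at most $\varphi(y)$.

To see this, use Pinsker's inequality to couple the two laws so that they disagree with probability $q\le\sqrt{y/2}$. Conditioning on whether they agree shows that the entropies differ by at most $qb_r\alpha+H_2(q)$, where $H_2$ is the binary entropy function. So we may take $\varphi(y)=2tb_r\alpha+H_2(t)$ with $t=\min\{\sqrt{y/2},1/2\}$.

Now fix $R\ge2r$, and let $U$ be the set of active vertices outside $B_R$. There are three cases.

- *No vertex of $B_R$ is active.* Then $X'_B=X_B$, and $X'_{B^c}$ is a function of $(X_{B^c},O_U)$. By (17),
$$H(X'_B\mid X'_{B^c})\ge H(X_B\mid X_{B^c},O_U)\ge K-\sum_{u\in U}I(0,u).$$

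- *Exactly one vertex $v\in B_R$ is active.* Let $Y$ be $X$ with only the block at $v$ replaced. Then $X'_B=Y_B$, and $X'_{B^c}$ is a function of $(Y_{B^c},O_U)$. Given $X_{B(v)^c}$, the block $Y_{B(v)}$ has the same law as $X_{B(v)}$ and is independent of $O_U$. The relative entropy of the law of $(X,O_U)$ with respect to that of $(Y,O_U)$ is therefore the left side of (17). It follows that
$$H(X'_B\mid X'_{B^c})\ge H(Y_B\mid Y_{B^c},O_U)\ge K-\sum_{u\in U}I(0,u)-\varphi\Big(\sum_{u\in U}I(v,u)\Big).$$

- *At least two vertices of $B_R$ are active.* This has probability at most $\varepsilon^2b_R^2$, and the loss is at most $b_r\alpha$.

We now average over the marks and over $\mathcal G$. The term involving $\varphi$ is at most

$$\sum_{v\in B_R}1\{v\text{ marked}\}\ \varphi\Big(\sum_{u\notin B_{2r}(v)}1\{u\text{ marked}\}\,I(v,u)\Big).$$

By independence of the marks, invariance of $\nu$, and Jensen's inequality, its mean is at most $\varepsilon b_R\,\varphi(\varepsilon D(\nu))$. Hence

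$$K_r(\nu)-K_r(\nu_\varepsilon)\le\varepsilon\,\mathbb E\sum_{u\notin B_R}I(0,u)+\varepsilon b_R\,\varphi(\varepsilon D(\nu))+\varepsilon^2b_R^2b_r\alpha.$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $R\to\infty$. Since $D(\nu)<\infty$, all three terms vanish. ∎

## IV. MAIN RESULTS

### A. Bounds on Sofic Entropy

*Theorem 1:* Let $\mu$ be a source with finite alphabet, and let $\Sigma$ be any sequence of finite networks with the same $d$ and with sizes tending to infinity. If $\mu$ is realizable on $\Sigma$, then

$$H^-(\mu)\le\underline H(\mu)\le h_\Sigma(\mu)\le\overline H(\mu).\tag{18}$$

*Proof:* The upper bound is the known random-ordering argument [6]–[8]. For a model $X$ of $\mu$,

$$H(X)=\sum_vH(X_v\mid X_{C(v)})\le\sum_vH(X_v\mid X_{C(v)\cap B_m(v)}).$$

Apply (F2) and (F3), and let $m\to\infty$.

For the lower bound, fix $r$. For $k\ge1$ define

$$J_k(\nu)\triangleq h_\Sigma(\nu)+kK_r(\nu)-k^2\|\nu[k]-\mu[k]\|.\tag{19}$$

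This function is upper semicontinuous on the compact set of sources, and it is finite at $\mu$. It therefore has a maximizer $\nu=\nu^{(k)}$, which is realizable.

First compare $\nu$ with its blanked version. By (8), (9), and Lemma 2,

$$0\ge\liminf_{\varepsilon\to0}\frac{J_k(\nu^*_\varepsilon)-J_k(\nu)}\varepsilon\ge-b_r\alpha+k\big(D(\nu)-b_{2r}b_r\alpha\big)-2k^2b_{k+r}.$$

Thus $D(\nu)<\infty$, and Lemma 3 applies to $\nu$.

Next compare $\nu$ with its resampled version. By (8), (10), and (16),

$$0\ge J_k(\nu_\varepsilon)-J_k(\nu)\ge\varepsilon\big(\underline H_r(\nu)-h_\Sigma(\nu)\big)-o(\varepsilon).$$

Consequently

$$h_\Sigma(\nu^{(k)})\ge\underline H_r(\nu^{(k)})=K_r(\nu^{(k)})-L_r(\nu^{(k)}).\tag{20}$$

Finally let $k\to\infty$. From $J_k(\nu^{(k)})\ge J_k(\mu)\ge kK_r(\mu)$ we obtain

$$\|\nu^{(k)}[k]-\mu[k]\|\le\frac{(1+kb_r)\alpha}{k^2},\qquad K_r(\nu^{(k)})\ge K_r(\mu)-\frac\alpha k.$$

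In particular, $\nu^{(k)}\to\mu$. Both $h_\Sigma$ and $L_r$ are upper semicontinuous, so (20) gives

$$h_\Sigma(\mu)\ge\limsup_{k}h_\Sigma(\nu^{(k)})\ge K_r(\mu)-L_r(\mu)=\underline H_r(\mu).$$

Since $r$ is arbitrary, the proof is complete. ∎

*Corollary 1:* If $\underline H(\mu)=\overline H(\mu)$, then $h_\Sigma(\mu)=\overline H(\mu)$ for every $\Sigma$ on which $\mu$ is realizable.

*Corollary 2:* If $h_\Sigma(\mu)=0$ for some $\Sigma$, then for every $r$ the symbol $X_0$ is almost surely a function of $\mathcal G$ and $X_{B_r^c}$.

*Proof:* The set $C\cap B_r$ is empty with probability at least $1/b_r$. Hence $H(X_0\mid X_{B_r^c})\le b_r\underline H_r(\mu)=0$. ∎

### B. A Guarantee for the Plug-In Estimator

Theorem 1 has a finite form that involves no probabilistic assumption on the data.

*Theorem 2:* For every $d$, finite $\mathcal A$, radius $r$, and $\delta>0$, there is an order $\ell$ such that every configuration $x$ on every finite network $V$ with $d$ permutations and $N\ge\ell$ vertices satisfies

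$$\frac1N\log|\mathcal T(V,P_x,r,\delta)|\ge H^-_\ell(P_x)-\delta.\tag{21}$$

*Proof:* Otherwise, for each $\ell$ there is a network $V_\ell$ with at least $\ell$ vertices and a configuration $x^\ell$ violating (21). Pass to a subsequence $\Sigma$ along which $P_{x^\ell}$ converges to a source $\mu$. Then $\mu$ is realizable on $\Sigma$.

Each $H_m^-$ is continuous, and $H_\ell^-\le H_m^-$ for $\ell\ge m$. Hence $\limsup H^-_\ell(P_{x^\ell})\le H^-(\mu)$. Also, eventually

$$\mathcal T(V_\ell,\mu,r,\delta/2)\subseteq\mathcal T(V_\ell,P_{x^\ell},r,\delta).$$

It follows that $h_\Sigma(\mu)\le H^-(\mu)-\delta$, which contradicts Theorem 1. ∎

*Remark 1:* Consider any injective binary code for configurations on $V$, even one designed for that network. By (21), it spends at least $N(H_\ell^-(P_x)-2\delta)$ nats on all but a fraction $2e^{-N\delta}$ of the approximate type class of $x$.

### C. Discussion of the Hypotheses

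Realizability cannot be dropped. On a regular tree, pair a uniformly chosen proper two-coloring with independent fair bits. This source has erasure entropy $\log2$, but it is not realizable on networks that are far from bipartite.

The bounds $\underline H$ and $\overline H$ can differ, even on the line. The bilaterally deterministic processes of [17] have $\underline H=0$ and can have positive entropy rate.

The order $\ell$ in Theorem 2 comes from compactness, and we have no explicit bound on it.

## V. APPLICATIONS

### A. Lossless Coding on Groups

Let $\mathbf X$ be a finite-alphabet stationary field on a finitely generated group $\Gamma$. An *invertible stationary code* of $\mathbf X$ is a countable-alphabet field $\mathbf Y$ such that each of the two fields is almost surely a measurable, shift-commuting function of the other. For ergodic $\mathbf X$, the infimum of $H(Y_0)$ over such codes is the Rokhlin entropy.

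*Corollary 3:* Suppose that $\mathbf X$ is realizable on some sofic approximation of $\Gamma$. This is automatic if $\Gamma$ is a free group. Then every invertible stationary code $\mathbf Y$ satisfies

$$H(Y_0)\ge\underline H(\mathbf X)\ge H^-(\mathbf X).\tag{22}$$

*Proof:* Bowen [4] proved that $h_\Sigma(\mathbf X)\le H(Y_0)$ for every invertible stationary code and every sofic approximation $\Sigma$. Combine this with Theorem 1.

On a finitely generated free group, the finitely supported invariant measures on $\mathcal A^\Gamma$ are weakly dense among all invariant measures [18]. Such a measure with rational weights is obtained by unfolding a configuration on a finite network onto the tree, from a uniformly chosen root. Take the product of that network with a finite network of large girth, letting the permutations act on both coordinates. The product is locally a tree and has the same unfolded statistics. A diagonal sequence of such products realizes $\mathbf X$. ∎

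*Remark 2:* Invertibility is essential. If $\mathbf Y$ consists of independent fair bits on the free group of rank two, then
$$X_g=(Y_g\oplus Y_{s_1g},\,Y_g\oplus Y_{s_2g})$$
is i.i.d. and uniform on four letters [3]. This map is only two-to-one, yet $H^-(\mathbf X)=2H(Y_0)$.

*Remark 3:* Seward [19] proved that an essentially free ergodic action of a countably infinite group factors onto every i.i.d. field whose one-symbol entropy is at most its Rokhlin entropy. By Corollary 3, every essentially free ergodic finite-alphabet field on a nontrivial finitely generated free group therefore factors onto an i.i.d. field of entropy $H^-(\mathbf X)$.

### B. Random Regular Networks

Let $\Sigma$ consist of independent networks on $N=1,2,\dots$ vertices, each built from $d$ independent uniformly random permutations.

*Corollary 4:* Almost surely, every finite-alphabet stationary field on the free group of rank $d$ that is realizable on $\Sigma$ satisfies

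$$\sum_{i=1}^dH(X_0,X_{s_i})-(2d-1)H(X_0)\ge\underline H(\mathbf X)\ge H^-(\mathbf X).\tag{23}$$

In particular, (23) holds for every finite-alphabet factor of an i.i.d. field on that group.

*Proof:* We use the first-moment count of [20]. Fix symbol frequencies $p$, and frequencies $p_i$ for the pairs $(x_v,x_{\sigma_iv})$. The expected number of configurations with these frequencies is

$$\frac{N!}{\prod_a(Np(a))!}\prod_{i=1}^d\frac{\prod_a\big((Np(a))!\big)^2}{N!\prod_{a,b}(Np_i(a,b))!}=e^{N[\sum_iH(p_i)-(2d-1)H(p)]+O(\log N)}.$$

There are polynomially many choices of frequencies. By Markov's inequality and the Borel–Cantelli lemma, almost surely all these counts are eventually at most $e^{\sqrt N}$ times their means. So the left side of (23) bounds $h_\Sigma$ from above, simultaneously for all fields. Now apply Theorem 1.

The random networks converge locally to the tree in probability, and hence almost surely along a subsequence. An i.i.d. field, and any finite-window function of it, is realizable there, as in (F4). Every finite-alphabet factor is a limit of such functions, so it is realizable by (F1). ∎

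With zero on the right, (23) is the known edge–vertex entropy inequality [20], [21]. The strengthened form holds with equality for every i.i.d. field.

### C. Ising Source

Corollary 1 does not require uniqueness of the Gibbs measure. As an illustration, let $\mu$ be the plus phase of a nearest-neighbor ferromagnetic Ising model on a Cayley network, at any temperature. We check that $\underline H=\overline H$ by a standard monotonicity argument (cf. [22]).

Fix the set $C$. Let $\mu_r^+$ be the Ising measure on $B_r$ with plus boundary condition, and put

$$p_r=\mu_r^+(X_0=+\mid X_{C\cap B_r}),\qquad q_r=\mu(X_0=+\mid X_{C\cup B_r^c}).$$

By monotonicity, $q_r\le p_r$ and $p_r$ is an increasing function of $X_{C\cap B_r}$. Since $\mu_r^+$ stochastically dominates $\mu$ on $B_r$,

$$0\le\mathbb E_\mu(p_r-q_r)\le\mu_r^+(X_0=+)-\mu(X_0=+)\longrightarrow0.$$

The limit of the reverse martingale $q_r$ is therefore a function of $X_C$, so it equals $\mu(X_0=+\mid X_C)$. Averaging over $C$ gives $\underline H(\mu)=\overline H(\mu)$. Hence the sofic entropy of the plus phase equals $\overline H(\mu)$ on every sequence of networks that realizes it.
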